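# Invariant Convex Sets, Typical Non-Expansive Operators, and Escape in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryu [J. Fixed Point Theory Appl. 20 (2018), 109] interpreted the non-zero cosmic accumulation points of a non-expansive operator as fixed points at infinity: they give invariant half-spaces, just as fixed points give invariant balls. In infinite dimensions, both kinds of fixed point can be missing. This paper asks whether some proper closed convex invariant set must remain, and shows that none need remain. There is a firmly non-expansive operator on $\ell^2$ whose only closed convex invariant sets are $\emptyset$ and $\ell^2$, and such operators are typical in the sense of Baire. This paper also shows that every non-expansive operator on a Hilbert space without fixed points has a direction along which the averaged iterates escape, at a rate whose logarithmic exponent is sharp.

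## 1. Introduction

Throughout, $\mathcal H\ne\{0\}$ is a real Hilbert space, $T:\mathcal H\to\mathcal H$ is non-expansive, and
$$x^{k+1}=T(x^k).$$
A set $C$ is *invariant* if $T(C)\subseteq C$. If $T$ has a fixed point, every ball centered there is invariant.

Suppose $T$ has no fixed point. Following Bauschke, Douglas, and Moursi [4], Ryu [16] studied the set $Q$ of weak accumulation points of $x^k/\|x^k\|$, called the *cosmic accumulation points*. For firmly non-expansive $T$, he showed that every $q\in Q$ satisfies
$$\langle T(x)-x,q\rangle\ge 0\qquad\text{for all }x\in\mathcal H.\tag{1.1}$$
We call any $q\neq0$ satisfying (1.1) a *fixed point at infinity*. It makes the half-spaces $\{x:\langle x,q\rangle\ge\beta\}$ invariant. In finite dimensions such a $q$ always exists. In $\ell^2$, however, Ryu gave an example with $Q=\{0\}$, and then (1.1) says nothing about $Q$.

Fixed points at infinity can be absent altogether, as they are for $T(x_1,x_2,\dots)=(1,x_1,x_2,\dots)$. Still, the familiar examples keep some proper closed convex set invariant. For proximal operators and gradient steps, including Ryu's example, take a sublevel set of the objective. For an affine operator other than a translation, take a sublevel set of $\|x-T(x)\|$. This suggests the following question.

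> Does every non-expansive operator on a Hilbert space have a closed convex invariant set other than $\emptyset$ and $\mathcal H$?

Equivalently, does every fixed-point iteration have a non-constant, lower semicontinuous, convex Lyapunov function? (The distance to an invariant closed convex set is a Lyapunov function.) We call $T$ *irreducible* if $\emptyset$ and $\mathcal H$ are its only closed convex invariant sets.

### 1.1. Contribution and organization of this paper

Section 2 collects notation and standard facts.

Section 3 answers the question in the negative. On a separable infinite dimensional Hilbert space, the irreducible operators form a dense $G_\delta$ among the firmly non-expansive operators, for the topology of pointwise convergence. In particular, weak cosmic convergence to $0$ is the typical behavior.

Section 4 shows what survives. Whenever $T$ has no fixed point, there is a vector $\nu$ along which the averaged iterates tend to infinity almost as fast as the orbit grows. Section 4.2 compares both results with earlier work.

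## 2. Preliminaries

An operator $T$ is *firmly non-expansive* if $2T-I$ is non-expansive. Write $\mathcal N$ and $\mathcal F$ for the sets of non-expansive and firmly non-expansive operators on $\mathcal H$, with the topology of pointwise convergence. The map $T\mapsto 2T-I$ is a homeomorphism from $\mathcal F$ onto $\mathcal N$. When $\mathcal H$ is separable, both spaces are completely metrizable, since convergence can be tested on a countable dense set.

Write $v$ for the point of least norm in $\overline{\operatorname{ran}}(I-T)$, which is a convex set [13].

**Fact 2.1** ([2, 13, 16]). *Let $T\in\mathcal F$ have no fixed point. Then $\|x^k\|\to\infty$, the set $Q$ is non-empty, and every $q\in Q$ satisfies (1.1). If $v\ne0$, then $Q=\{-v/\|v\|\}$.*

Firm non-expansiveness matters in this statement; see [11].

We will prescribe operators through positions and velocities. A set $G\subseteq\mathcal H\times\mathcal H$ is *dissipative* if
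$$\langle w-w',y-y'\rangle\le0\qquad\text{for all }(y,w),(y',w')\in G.$$
An *extension* of $G$ is a maximal monotone operator $A$ with $-w\in A(y)$ for all $(y,w)\in G$. Write $J_A=(I+A)^{-1}$.

**Fact 2.2** ([3, Chapters 20–23], [6, Chapters III–IV]). *Every dissipative set has an extension. If $A$ is maximal monotone, then $J_{hA}\in\mathcal F$ for all $h>0$. If moreover $x:[0,\infty)\to\mathcal H$ is $C^1$ and $-\dot x(t)\in A(x(t))$ for all $t$, then*
$$x(t)=\lim_{n\to\infty}(J_{(t/n)A})^n\,x(0).$$

If $A$ extends $G$ and $(y,w)\in G$, then
$$y=J_{hA}(y-hw)\qquad\text{for all }h>0.\tag{2.1}$$

Write $C(T)$ for the smallest closed convex invariant set containing $0$.

**Lemma 2.3.**

1. *$T$ is irreducible if and only if $C(T)=\mathcal H$.*
2. *If $U\subseteq\mathcal H$ is open, then $\{T\in\mathcal N: C(T)\cap U\neq\emptyset\}$ is open.*
3. *If $T=J_A$ with $A$ maximal monotone, then $C(T)$ is invariant under $J_{hA}$ for every $h\ge1$.*

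*Proof.* (1) Let $C\neq\mathcal H$ be non-empty, closed, convex, and invariant. The set $\{x:\operatorname{dist}(x,C)\le\operatorname{dist}(0,C)\}$ is closed, convex, and invariant, and it contains $0$. It lies in a half-space because $C$ does. So $C(T)\ne\mathcal H$. The converse is immediate.

(2) The set $C(T)$ is the closure of the set of points obtained from $0$ by finitely many applications of $T$ and convex combinations. With the order of operations and the coefficients fixed, such a point depends continuously on $T$, because $(T,x)\mapsto T(x)$ is jointly continuous.

(3) Let $z\in C(T)$. The point $J_{hA}(z)$ is the fixed point of the strict contraction $y\mapsto T(z/h+(1-1/h)y)$, which maps $C(T)$ into itself. ∎

A *chain* for a maximal monotone $A$ is a finite sequence $y_0=0,y_1,\dots,y_N$ with
$$y_k=J_{h_kA}(z_k),\qquad h_k>0,\qquad z_k\in\operatorname{conv}\{y_0,\dots,y_{k-1}\}.$$
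Write $K(A)$ for the closure of the union of the convex hulls of all chains. Chains can be concatenated and prolonged, so $K(A)$ is convex and invariant under every $J_{hA}$. Also $K(\mu A)=K(A)$ for $\mu>0$.

## 3. Counter example: no invariant convex set

The goal of this section is the following theorem.

**Theorem 3.1.** *Let $\mathcal H$ be separable and infinite dimensional. The irreducible operators form a dense $G_\delta$ subset of $\mathcal F$, and also of $\mathcal N$.*

### 3.1. Building block

Given finitely many prescribed velocities $d_i$ and a direction $b$, we want to force $C(T)$ to extend far in a direction at a fixed acute angle to $b$. Seen from far away, the $d_i$ are all attached to the origin. Dissipativity then requires $\langle d_i,y\rangle\ge\langle w,y\rangle$ for each new pair $(y,w)$. So a point with $\langle d_i,y\rangle<0$ has to be moving toward the origin.

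We build a trajectory that is displaced from its start by about $\sqrt M$ in each of $M$ nearly orthogonal directions in turn. From each of these positions, a short side step moves back toward the origin and also moves a fixed distance along $b$. Averaging the $M$ side steps reduces the displacements to $O(1)$ and keeps the component along $b$.

**Lemma 3.2.** *There is a constant $c>0$ with the following property. For every $L>0$, there are a separable Hilbert space $\mathcal E$, a unit vector $u\in\mathcal E$, and a dissipative set $G$ in the orthogonal sum $\mathcal E\oplus\mathbb Rb$, where $\|b\|=1$, such that:*

1. *$\langle u-w,y\rangle\ge L|\langle y,b\rangle|$ for all $(y,w)\in G$;*
2. *if $A$ extends $G$ in any Hilbert space containing $\mathcal E\oplus\mathbb Rb$, then some $z\in K(A)$ satisfies $\langle z,b\rangle>c\|z\|$.*

The point is that $c$ does not depend on $L$. Sections 3.2 and 3.3 prove this lemma.

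### 3.2. Design of the trajectory

Fix a smooth $\phi\ge0$ supported in $[-1/2,1/2]$ with $\|\phi\|_{L^2}=1$. Write $\phi_t=\phi(\cdot-t)$ and $\eta(\tau)=\langle\phi_0,\phi_\tau\rangle$. Then $0\le\eta\le1$, and $\eta(\tau)=0$ for $|\tau|\ge1$. The quantity $2-2\eta(\tau)=\|\phi_\tau-\phi_0\|^2$ is positive for $\tau\neq0$ and is asymptotic to $\tau^2\|\phi'\|^2$ at $0$. Hence there is a $\kappa\in(0,1]$ with
$$1-\eta(\tau)\ge\kappa\min\{1,\tau^2\}.$$
Set
$$\varepsilon=\frac{\sqrt\kappa}{17},\qquad\sigma=\sqrt{1+\|\phi'\|^2},\qquad\lambda=\frac{\varepsilon}{6(\sigma+2)}.$$
Let $M\ge1/\kappa$ be a large integer and let $r=\sqrt M$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ and are uniform in everything else.

Let $\mathcal E=\mathbb C^M\oplus\mathbb C^M\oplus L^2(\mathbb R)$, regarded as a real Hilbert space, with elements $(\alpha,\beta,g)$. Choose rationally independent frequencies $\omega_1,\dots,\omega_M,\theta_1,\dots,\theta_M$ in $(0,1/(2M))$. Define
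$$S(\alpha,\beta,g)=\big((i\omega_j\alpha_j)_j,\ (i\theta_j\beta_j)_j,\ -g'\big),\qquad Sb=0.$$
With $g$ ranging over $H^1(\mathbb R)$, this operator is skew-adjoint on $\mathcal E\oplus\mathbb Rb$. In particular, $\|(I-\lambda S)^{-1}\|\le1$.

By Kronecker's theorem, there are times
$$5\le t_1^+<t_1^-<t_2^+<t_2^-<\dots<t_M^-,$$
with consecutive gaps at least $5$, such that at $t=t_j^\pm$
$$e^{i\omega_jt}\approx-1,\qquad e^{i\theta_jt}\approx\pm1,\qquad e^{i\omega_lt}\approx 1,\quad e^{i\theta_lt}\approx1\quad(l\ne j).\tag{3.1}$$
Each approximation has error at most $1/M$.

Let $\chi(t)=\min\{1,\max\{0,2-|t|\}\}$, and define
$$\chi_j(t)=\chi(t-t_j^+)+\chi(t-t_j^-),\qquad\chi_*=\sum_{j=1}^M\chi_j.$$
The $\chi_j$ have disjoint supports and integral $6$. All these functions are $1$-Lipschitz with values in $[0,1]$. Let
$$r_j(t)=r-\frac\varepsilon r\int_0^t\chi_j,\qquad\rho(t)=1-\frac1{12M}\int_0^t\chi_*.$$
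Then $0<r-6\varepsilon/r\le r_j\le r$ and $1/2\le\rho\le1$.

The trajectory is
$$x(t)=\big((re^{i\omega_jt})_j,\ (r_j(t)e^{i\theta_jt})_j,\ \rho(t)\phi_t\big),\qquad t\ge0.$$
It is $C^1$, and $\dot x(t)=Sx(t)+F(t)$ with
$$F(t)=\Big(0,\ \big(-\tfrac\varepsilon r\chi_j(t)e^{i\theta_jt}\big)_j,\ -\tfrac1{12M}\chi_*(t)\phi_t\Big).$$
We have $\|Sx(t)\|\le\sigma$, $\|F(t)\|\le1$, and $F(0)=0$. Thus $0<\|\dot x(0)\|\le\sigma$.

**Lemma 3.3.** *For all $0\le s<t$,*
$$\langle\dot x(t)-\dot x(s),x(t)-x(s)\rangle\le0.$$

*Proof.* As $S$ is skew, the left side equals $\langle F(t)-F(s),x(t)-x(s)\rangle$. The $\alpha$ coordinates contribute nothing. Every other component of $x$ has the form $a(t)\xi(t)$, where $a$ is positive and non-increasing and $\xi(t)$ is a unit vector. The corresponding component of $F$ is $\dot a(t)\xi(t)$. Its contribution is
$$(a(t)-a(s))(\dot a(t)-\dot a(s))+\big(1-\langle\xi(s),\xi(t)\rangle\big)\big(\dot a(t)a(s)+\dot a(s)a(t)\big).\tag{3.2}$$

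Write $\tau=t-s$. Any $1$-Lipschitz function $f\ge0$ satisfies
$$\Big(\int_s^tf\Big)(f(t)-f(s))\le2\tau^2f(t).\tag{3.3}$$
Indeed, $\int_s^tf\le\tau f(t)+\tau^2$ and $f(t)-f(s)\le\min\{\tau,f(t)\}$.

For the coordinate $\beta_j$, the second term of (3.2) is non-positive. By (3.3) and $\int\chi_j=6$, the first term is at most $(6\varepsilon^2/M)\chi_j(t)\min\{1,\tau^2\}$. Since $6\varepsilon^2\le\kappa/48$, the $\beta$ coordinates together contribute at most
$$\frac{\kappa}{48M}\chi_*(t)\min\{1,\tau^2\}.\tag{3.4}$$

Now consider the $L^2$ component. If $\tau\ge1$, then $\phi_s\perp\phi_t$, and (3.2) equals
$$\rho(t)\dot\rho(t)+\rho(s)\dot\rho(s)\le-\frac{\chi_*(t)}{24M}.$$
If $\tau<1$, then (3.3) and $M\ge1/\kappa$ bound (3.2) by
$$\frac{2\tau^2\chi_*(t)}{144M^2}-\frac{\kappa\tau^2\chi_*(t)}{24M}\le-\frac{\kappa\tau^2\chi_*(t)}{48M}.$$
In both cases, this offsets (3.4). ∎

### 3.3. Design of the side steps

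For $j=1,\dots,M$, let $e_j$ be the $j$th standard basis vector of $\mathbb C^M$, and set
$$z_j=\tfrac12\big(x(t_j^+)+x(t_j^-)\big),\qquad n_j=\big(e_j,\ 0,\ -\phi_{t_j^+}-\phi_{t_j^-}\big).$$
Roughly, $n_j$ is an inward normal at $z_j$ to the convex hull of the trajectory. Define
$$w_j=(I-\lambda S)^{-1}(Sz_j+n_j+b),\qquad y_j=z_j+\lambda w_j.$$
Since $\|n_j+b\|=2$, we have
$$w_j=Sy_j+n_j+b,\qquad\|w_j\|\le\sigma+2,\qquad\langle y_j,b\rangle=\lambda.\tag{3.5}$$

**Lemma 3.4.** *If $M$ is large, then for all $j$ and all $t\ge0$,*
$$\langle w_j-\dot x(t),\,x(t)-y_j\rangle\ge r(1+\cos\omega_jt)\ge0.$$

*Proof.* By (3.5) and the skewness of $S$, the left side is
$$\langle n_j,x(t)-z_j\rangle+\langle F(t),z_j-x(t)\rangle-\lambda\langle n_j+b-F(t),w_j\rangle.\tag{3.6}$$
The last term is at least $-3\lambda(\sigma+2)=-\varepsilon/2$. To bound the other two, let $W_j$ be the set of times within distance $1$ of $t_j^+$ or $t_j^-$.

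For the first term, note that
$$\langle n_j,x(t)\rangle=r\cos\omega_jt-\rho(t)\big(\eta(t-t_j^+)+\eta(t-t_j^-)\big).$$
The last factor is at most $1$ and vanishes outside $W_j$. On $[t_j^+-1,t_j^-+1]$, the function $\rho$ varies by at most $1/(2M)$. With (3.1), this gives $\langle n_j,z_j\rangle=-r-\rho(t_j^+)+o(1)$. Therefore
$$\langle n_j,x(t)-z_j\rangle\ge r(1+\cos\omega_jt)-o(1)+\begin{cases}0&\text{if }t\in W_j,\\ 1/2&\text{if }t\notin W_j.\end{cases}$$

In the second term, the $L^2$ component contributes $O(1/M)$. At most one $\chi_l(t)$ is non-zero, and the corresponding coordinate $\beta_l$ contributes at least
$$\frac\varepsilon r\chi_l(t)\big(r_l(t)-|\beta_l(z_j)|\big).$$
If $l\neq j$, then $|\beta_l(z_j)|\le r$, so this is at least $-6\varepsilon^2/M$. If $l=j$, the opposite signs in (3.1) give $|\beta_j(z_j)|=O(1/r)$, so this is at least $\varepsilon\chi_j(t)-o(1)$. Hence
$$\langle F(t),z_j-x(t)\rangle\ge\varepsilon\chi_j(t)-o(1).$$

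Finally, $\chi_j=1$ on $W_j$ and $\varepsilon\le1/2$. So for every $t$, the expression (3.6) is at least $r(1+\cos\omega_jt)+\varepsilon/2-o(1)$. ∎

*Proof of Lemma 3.2.* Let
$$G_0=\{(x(t)-x(0),\dot x(t)):t\ge0\}\cup\{(y_j-x(0),w_j):1\le j\le M\}.$$
By (3.1) and (3.5), $\langle n_j,y_j\rangle=-r+O(1)$, while $\langle n_j,y_l\rangle=r+O(1)$ for $l\ne j$. So for $l\neq j$,
$$\langle w_j-w_l,y_j-y_l\rangle=\langle n_j-n_l,y_j-y_l\rangle=-4r+O(1).$$
Together with Lemmas 3.3 and 3.4, this shows that $G_0$ is dissipative for large $M$. Obtain $G$ by dividing all velocities by $\|\dot x(0)\|$, and let $u=\dot x(0)/\|\dot x(0)\|$.

We check (1). The points of the trajectory are orthogonal to $b$, and for them (1) follows from Lemma 3.3. For the side steps, Lemma 3.4 with $t=0$ gives
$$\langle\dot x(0)-w_j,\,y_j-x(0)\rangle\ge2r.$$
So (1) holds once $2\sqrt M/\sigma\ge L\lambda$.

We check (2). Since $K(\mu A)=K(A)$, we may assume $A$ extends $G_0$. By Fact 2.2, $K(A)$ contains every $x(t)-x(0)$. It then contains $z_j-x(0)$ by convexity, and $y_j-x(0)$ by (2.1). Thus
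$$z=\frac1M\sum_{j=1}^My_j-x(0)\in K(A),\qquad\langle z,b\rangle=\lambda.$$
The coordinates $\alpha_l$ and $\beta_l$ of $z_j-x(0)$ are $O(1/r)$ when $j\ne l$, and have modulus at most $2r$ when $j=l$. So each of the $2M$ complex coordinates of $\frac1M\sum_jz_j-x(0)$ is $O(1/\sqrt M)$. Its $L^2$ component has norm at most $2$, and $\|y_j-z_j\|\le\lambda(\sigma+2)$. Hence $\|z\|\le C_0$ for a constant $C_0$ independent of $M$. Take $c=\lambda/(2C_0)$. ∎

### 3.4. Main construction

From here until the end of the proof of Theorem 3.1, $\mathcal H$ is separable and infinite dimensional, and $c$ is the constant of Lemma 3.2. We first make the building block compatible with prescribed velocities.

**Lemma 3.5.** *Let $d_1,\dots,d_m,b\in\mathcal H$ be linearly independent, with $m\ge1$ and $\|b\|=1$. There are a maximal monotone $A$ with $-d_i\in A(0)$ for all $i$, and a point $z\in K(A)$ with $\langle z,b\rangle>c\|z\|$.*

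*Proof.* By linear independence, there are a unit vector $u\perp b$ and a number $\mu>0$ with $\langle d_i,u\rangle=\mu$ for all $i$. Apply Lemma 3.2 with $L=\max_i\|d_i\|/\mu$. Embed $\mathcal E\oplus\mathbb Rb$ isometrically in $\mathcal H$ so that its vectors $u$ and $b$ become the present ones and $\mathcal E\ominus\mathbb Ru$ is orthogonal to every $d_i$.

Then $d_i-\mu u\perp\mathcal E$. For $(y,w)\in G$, we get
$$\langle d_i-\mu w,y\rangle=\mu\langle u-w,y\rangle+\langle d_i,b\rangle\langle y,b\rangle\ge0.$$
So $\{(y,\mu w):(y,w)\in G\}\cup\{(0,d_i):1\le i\le m\}$ is dissipative. Let $A$ be an extension. Then $A/\mu$ extends $G$, and Lemma 3.2(2) provides $z$. ∎

Next we place a finite part of this block very far away. For a unit vector $b$ and $R>0$, define
$$\mathcal O_{b,R}=\big\{T\in\mathcal F:\ \text{some }z\in C(T)\text{ satisfies }\|z\|>R\text{ and }\langle z,b\rangle>c\|z\|\big\}.$$

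**Lemma 3.6.** *The set $\mathcal O_{b,R}$ is open and dense in $\mathcal F$.*

*Proof.* Openness is Lemma 2.3(2). Fix $T_0\in\mathcal F$, points $a_1,\dots,a_m$, and $\delta>0$. We find a $T\in\mathcal O_{b,R}$ with $\|T(a_i)-T_0(a_i)\|\le\delta$ for all $i$.

Let $p_i=T_0(a_i)$. Choose orthonormal vectors $f_1,\dots,f_m$ orthogonal to $b$ and to all $a_l$ and $p_l$. Set
$$d_i=p_i-a_i+\delta f_i.$$
Then $d_1,\dots,d_m,b$ are linearly independent. The set $\{(p_i,d_i)\}$ is dissipative, because firm non-expansiveness gives
$$\langle d_i-d_l,p_i-p_l\rangle=\|p_i-p_l\|^2-\langle a_i-a_l,p_i-p_l\rangle\le0.$$

Take $A$ and $z$ from Lemma 3.5. The inequality $\langle z,b\rangle>c\|z\|$ is strict, so we may assume $z$ lies in the convex hull of a chain for $A$.

We now replace $A$ by $A+\gamma I$, keeping the step sizes and all convex coefficients. If $y=J_{h(A+\gamma I)}(x)$, then $y=J_{hA}(x-h\gamma y)$, and so $\|y-J_{hA}(x)\|\le h\gamma\|y\|$. Thus the chain and the point $z$ move arbitrarily little as $\gamma\downarrow0$. For a small $\gamma>0$, we obtain a chain $y_k=J_{h_k(A+\gamma I)}(z_k)$ whose convex hull contains a point $z$ with $\langle z,b\rangle>c\|z\|$. Any $y_k=0$ with $k\ge1$ is redundant, and we delete it.

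For $k\geq1$, let $w_k=(y_k-z_k)/h_k$, so that $-w_k\in(A+\gamma I)(y_k)$. The set $\{(y_k,w_k)\}$ is dissipative. Since $-d_i\in A(0)$, monotonicity of $A$ gives
$$\langle d_i-w_k,y_k\rangle\ge\gamma\|y_k\|^2>0.$$
There are finitely many pairs $(i,k)$. So for all large $\Lambda$,
$$\langle w_k-d_i,\,\Lambda y_k-p_i\rangle<0\qquad\text{for all }i,k,$$
and the set $\{(p_i,d_i)\}\cup\{(\Lambda y_k,w_k)\}$ is dissipative. Take $\Lambda$ so large that also $\Lambda h_k\ge1$ for all $k$ and $\Lambda\|z\|>R$. Let $B$ be an extension of this set, and let $T=J_B$.

By (2.1), $T(a_i-\delta f_i)=p_i$, so $\|T(a_i)-T_0(a_i)\|\le\delta$. Again by (2.1),
$$\Lambda y_k=J_{\Lambda h_kB}(\Lambda z_k).$$
Lemma 2.3(3) and induction on $k$ put every $\Lambda y_k$ in $C(T)$. Hence $\Lambda z\in C(T)$, and $T\in\mathcal O_{b,R}$. ∎

*Proof of Theorem 3.1.* Let $b$ range over a countable dense subset of the unit sphere, and let $R$ range over the positive integers. By Baire's theorem, the intersection of the sets $\mathcal O_{b,R}$ is dense in $\mathcal F$.

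Let $T$ belong to this intersection, and suppose $C(T)\ne\mathcal H$. Then $\langle\cdot,\nu\rangle$ is bounded above on $C(T)$ for some unit vector $\nu$. Choose $b$ with $\|b-\nu\|<c/2$. For every $R$, there is a $z\in C(T)$ with
$$\langle z,\nu\rangle\ge\langle z,b\rangle-\tfrac c2\|z\|>\tfrac c2R,$$
which is a contradiction. So $T$ is irreducible by Lemma 2.3(1).

A convex set invariant under $2T-I$ is invariant under $T$. So $2T-I$ is irreducible whenever $T$ is, and irreducible operators are dense in $\mathcal N$ as well. Finally, $T$ is irreducible exactly when $C(T)$ meets every member of a countable base of $\mathcal H$. This is a $G_\delta$ condition by Lemma 2.3(2). ∎

### 3.5. Consequences

**Corollary 3.7.** *A Hilbert space $\mathcal H\neq\{0\}$ carries an irreducible non-expansive operator if and only if it is separable and infinite dimensional.*

*Proof.* Sufficiency is Theorem 3.1. The set $C(T)$ is always separable, which rules out non-separable spaces. In finite dimensions, either $T$ has a fixed point, or Fact 2.1 applied to $(I+T)/2$ gives a unit vector satisfying (1.1). ∎

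**Corollary 3.8.** *All $T$ in a dense $G_\delta$ subset of the firmly non-expansive operators on $\ell^2$ have the following properties.*

1. *Every lower semicontinuous quasiconvex $V:\ell^2\to(-\infty,\infty]$ with $V\circ T\le V$ is constant.*
2. *$T$ has no fixed point and no fixed point at infinity.*
3. *$v=0$, and from every starting point, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\rightharpoonup0$.*

*Proof.* Let $T$ be irreducible. The sublevel sets of $V$ are closed, convex, and invariant, which gives (1). A fixed point gives an invariant ball and a fixed point at infinity gives an invariant half-space, which gives (2). Fact 2.1 then forces $Q=\{0\}$ and $v=0$, which gives (3). ∎

## 4. Positive results

A non-zero $q\in Q$ has two effects: $\langle x^k,q\rangle$ is non-decreasing along every orbit, and it tends to infinity [16, Corollary 5.2]. Section 3 shows that the first has no convex substitute in general. We now show that the second always survives after averaging.

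### 4.1. Results

Write
$$\bar x^n=\frac1n\sum_{k=0}^{n-1}x^k,\qquad D_n=\max_{k<n}\|x^k-x^0\|.$$
If $T$ has no fixed point, then its orbits are unbounded [7], so $D_n\to\infty$.

**Lemma 4.1.** *If $x^0=0$ and $1\le m\le n$, then $\langle\bar x^m,\bar x^n\rangle\ge D_m^2/144$.*

*Proof.* Let $a_k=\|x^k\|^2$. Non-expansiveness gives $\|x^i-x^j\|\le\|x^{|i-j|}\|$, and hence
$$2\langle x^i,x^j\rangle\ge a_i+a_j-a_{|i-j|}.$$
For $i<m$, we have $\sum_{j<n}a_{|i-j|}\le\sum_{j<n}a_j+\sum_{l\le i}a_l$. Summing over $i<m$ and $j<n$, we get
$$2mn\langle\bar x^m,\bar x^n\rangle\ge\sum_{l<m}(n-m+l)a_l\ge\frac nm\sum_{l<m}l\,a_l.$$

We may assume $D_m>0$. Choose $l^*<m$ with $\|x^{l^*}\|=D_m$, and let $E=\{l<m:\|x^l\|\ge D_m/2\}$. For every $l<m$,
$$\|x^l\|+\|x^{|l-l^*|}\|\ge D_m.$$
So $l\mapsto|l-l^*|$ sends the indices outside $E$ into $E$. This map is at most two-to-one, so $|E|\ge m/3$. As $0\notin E$, it follows that $\sum_{l\in E}l\ge m^2/18$. Therefore $\sum_{l<m}l\,a_l\ge m^2D_m^2/72$, and the lemma follows. ∎

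**Theorem 4.2.** *Let $T$ be a non-expansive operator on any Hilbert space, with no fixed point. For every $s>1/2$, there is a $\nu\in\mathcal H$ such that, from every starting point,*
$$\langle\bar x^n,\nu\rangle\ge\frac{D_n}{(\log D_n)^s}\qquad\text{for all large }n.\tag{4.1}$$
*The statement is false for $s=1/2$, even for firmly non-expansive operators.*

*Proof.* Changing the starting point changes $\bar x^n$ and $D_n$ by bounded amounts. So it is enough to treat $x^0=0$ and then double $\nu$.

For $j\ge1$, let $I_j=\{n:2^j\le D_n<2^{j+1}\}$. For $n\in I_j$, let $\xi^n=j^s2^{-j}\bar x^n$. By Lemma 4.1, all inner products $\langle\xi^m,\xi^n\rangle$ are non-negative, and they are at least $j^{2s}/144$ when $m,n\in I_j$.

Consider a convex combination of the $\xi^n$ that puts total weight $\mu_j$ on $I_j$. By the Cauchy–Schwarz inequality, its squared norm is at least
$$\frac1{144}\sum_j\mu_j^2j^{2s}\ge\frac1{144\sum_{j\ge1}j^{-2s}}>0.$$
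So $0$ is not in the closed convex hull of the $\xi^n$, and some $\nu$ satisfies $\langle\xi^n,\nu\rangle\ge1$ for all these $n$. That is, $\langle\bar x^n,\nu\rangle\ge2^j/j^s$ on $I_j$. A multiple of $\nu$ satisfies (4.1).

For the last assertion, take Ryu's firmly non-expansive operator on $\ell^2$ [16, Section 4]. It has no fixed point, and its orbit from $0$ satisfies $x_i^{k+1}=x_i^k+i^{-2}e^{-x_i^k}$. Using $1+y\le e^y\le1+2y$ on $[0,1]$, induction gives
$$\log(1+k/i^2)\le x^k_i\le\log(1+2k/i^2).$$
Hence $D_n\asymp n^{1/4}$. Let $\zeta^j=2^{-j/2}\bar x^{4^j}$. For an absolute constant $C$,
$$0\le\zeta^j_i\le C\,2^{-j/2}\min\{(2^j/i)^{1/4},\,2^j/i\}.$$
So the restriction of $\zeta^j$ to the block $2^l\le i<2^{l+1}$ has norm at most $C2^{-|j-l|/4}$.

Given $\nu\in\ell^2$, let $\nu_l$ be the norm of its restriction to the same block. Then
$$|\langle\zeta^j,\nu\rangle|\le C\sum_l2^{-|j-l|/4}\nu_l,$$
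which is square-summable in $j$. But (4.1) with $s=1/2$ would bound $\langle\zeta^j,\nu\rangle$ below by a positive multiple of $j^{-1/2}$ for all large $j$. ∎

### 4.2. Relationship to existing work

In finite dimensional normed spaces, Lins [12] found a linear functional that tends to infinity along the orbits of an operator without fixed points. Gaubert and Vigeral [9] obtained a monotone version. Ryu [16] obtained both conclusions in Hilbert space when $Q\neq\{0\}$. Theorem 4.2 removes the hypothesis on $Q$, at the cost of averaging. Some such cost is necessary, since Edelstein's isometry [8] has no fixed point and yet its orbits return to a bounded set infinitely often.

The first inequality in the proof of Lemma 4.1 is a standard tool in the ergodic theory of non-expansive operators that began with Baillon [1]. It was known that $\|\bar x^n\|\to\infty$ in the absence of fixed points; see Pazy [14]. Theorem 4.2 adds a single direction that works for all $n$, together with a rate.

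Gaubert and Vigeral [9] also showed that every non-expansive operator on a Banach space has a metric functional $h$ with $h\circ T\le h$. Such an $h$ is convex and Lipschitz, and $h(0)=0$. Gutiérrez and Karlsson [11] observed that $h$ is never identically zero in $\ell^1$, so no non-expansive operator on $\ell^1$ is irreducible. They remarked that there seems to be no way to exclude $h\equiv0$ in Hilbert space. Corollary 3.8 shows that, for a typical operator on $\ell^2$, every convex Lyapunov function is constant, whether or not it is a metric functional.

Ravasini and Thimm [15] showed that the typical non-expansive operator on $\ell^2$, for pointwise convergence, has no fixed point. Theorem 3.1 extends this from invariant points to all proper closed convex sets.

Bounded linear operators on Hilbert space with no non-trivial closed invariant subset were recently constructed in [17]; see also [18] on invariant convex sets. These operators fix $0$ and cannot be non-expansive, since a linear contraction preserves balls. Section 3 does not use them.

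Two ingredients of Section 3 are borrowed. The product of rotations with near returns comes from Edelstein [8]. The method of prescribing a trajectory and then extending the operator goes back to Genel and Lindenstrauss [10]; see [5] for a recent use. The side steps from midpoints, and their averaging, appear to be new.

## 5. Conclusion

In finite dimensions, a non-expansive operator always preserves a ball or a half-space. We showed that on $\ell^2$ the typical one preserves no non-empty proper closed convex set, so its fixed-point iteration admits no non-constant convex Lyapunov function. We also showed that the averaged iterates of every operator without fixed points still escape in a fixed direction.

One question remains open. If $T$ is firmly non-expansive and has no fixed point, must there be a $\nu$ with $\langle x^k,\nu\rangle\to\infty$, without averaging? The construction of Section 3 does not decide this, because its side steps start from midpoints rather than from points of a single orbit.

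## References

1. J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris* 280 (1975), A1511–A1514.
2. J.-B. Baillon, R. E. Bruck, and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, *Houston J. Math.* 4 (1978), 1–9.
3. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
4. H. H. Bauschke, G. R. Douglas, and W. M. Moursi, On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings, *J. Fixed Point Theory Appl.* 18 (2016), 297–307.
5. H. H. Bauschke and T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.
6. H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
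7. F. E. Browder and W. V. Petryshyn, The solution by iteration of nonlinear functional equations in Banach spaces, *Bull. Amer. Math. Soc.* 72 (1966), 571–575.
8. M. Edelstein, On non-expansive mappings of Banach spaces, *Proc. Cambridge Philos. Soc.* 60 (1964), 439–447.
9. S. Gaubert and G. Vigeral, A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces, *Math. Proc. Cambridge Philos. Soc.* 152 (2012), 341–363.
10. A. Genel and J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.* 22 (1975), 81–86.
11. A. W. Gutiérrez and A. Karlsson, Comments on the cosmic convergence of nonexpansive maps, *J. Fixed Point Theory Appl.* 23 (2021); arXiv:2103.14499.
12. B. Lins, Asymptotic behavior of nonexpansive mappings in finite dimensional normed spaces, *Proc. Amer. Math. Soc.* 137 (2009), 2387–2392.
13. A. Pazy, Asymptotic behavior of contractions in Hilbert space, *Israel J. Math.* 9 (1971), 235–240.
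14. A. Pazy, Remarks on nonlinear ergodic theory in Hilbert space, *Nonlinear Anal.* 3 (1979), 863–871.
15. D. Ravasini and D. K. Thimm, Generic nonexpansive Hilbert space mappings, preprint, 2024.
16. E. K. Ryu, Cosmic divergence, weak cosmic convergence, and fixed points at infinity, *J. Fixed Point Theory Appl.* 20 (2018), Paper No. 109.
17. *A Hilbert space counterexample to the invariant subset problem*, arXiv:2612.17942.
18. *Invariant convex sets for operators without non-trivial invariant subspaces*, arXiv:2612.15738.
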